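# Iteration Bounds Sublinear in the Horizon for Model Predictive Control with Stage Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver placed in a control loop needs an iteration count that is fixed in advance. For convex problems accessed through first-order oracles, the count used by Cohen, Feron and Garoche is quadratic in the prediction horizon, and the best general cutting-plane counts are linear in it. This article treats problems whose unknown part consists of $m$ stages. Each stage depends on at most $d$ linear forms and has its own oracle. Suppose that the feasible set lies between balls of radii $r$ and $R$, and that each stage cost is bounded in absolute value by $V$ on it. A deterministic method then finds a feasible $\epsilon$-optimal point, for $\epsilon\le V$, in
$$O\Big(d^{9/4}\sqrt m\,\log(2m)\,\log\frac{2mdRV}{r\epsilon}\Big)$$
iterations, each calling every stage oracle at most once. For a fixed plant, this is the square root of the horizon up to logarithms. If the stages may be coupled by an arbitrary known polytope, $\Omega(m^{1/3}/\log m)$ iterations can be necessary with $d=O(\log m)$. The analysis assumes exact arithmetic, and its constants are large.

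## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, operator norm of a matrix |
| $B_r(x)$ | Ball of radius $r$ around $x$ |
| $\mathrm{Ell}(A,c)$ | Image of the unit ball under $u\mapsto Au+c$ |
| $C^*$ | Dual cone of $C$ |
| $F^*$ | Convex conjugate of $F$ |
| $H$ | Prediction horizon |
| $m,\ d$ | Number of stages, largest stage dimension |
| $N$ | Number of oracle iterations |
| $X_f$ | Feasible set |
| $Z,\ n$ | Decision vector with equalities eliminated, and its dimension |

## I. Introduction

Certifying a model predictive control (MPC) law requires a bound on the work done at each sampling instant. Cohen, Feron and Garoche [1, Theorems 1 and 2] base their verified solver on the ellipsoid count
$$N=2n(n+1)\log\frac{RV}{r\epsilon},$$
and show how to make it uniform over a set of initial states. Vaidya's method [2] lowers the count to $O(n\log(nRV/(r\epsilon)))$. Jiang, Lee, Song and Wong [3] attain this order with $O(n^2)$ amortized work per iteration, and Obozov and Gasnikov [4] do so deterministically. For unstructured problems at high accuracy, linear dependence on $n$ is optimal [5]. In MPC, $n$ is proportional to $H$, so all these counts grow at least linearly with the horizon.

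Evaluating the cost and constraints of an MPC problem produces one answer per stage. The methods above reduce these answers to a single cut. The closest earlier work that keeps stages apart is that of Dong, Jiang, Lee, Padmanabhan and Ye [6]. They maintain inner and outer approximations of each block, and their total number of block calls is nearly linear in $md$. These calls are chosen one after another, so their bound on adaptive rounds remains linear in $m$.

Interior-point methods reach square-root iteration counts [7, 8], and have been used to certify execution time in MPC [9]. They require a self-concordant barrier with computable derivatives. Such a barrier is at hand for explicit linear or second-order cone constraints, but a first-order oracle does not supply one.

This article contributes:

- a deterministic method that uses only stage oracles and needs $\sqrt m$ iterations, up to logarithms and a polynomial in $d$ (Theorem 1);
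- an iteration bound for MPC that is uniform in the initial state and sublinear in $H$ for a fixed plant (Theorem 2);
- a lower bound showing that, under general polyhedral coupling, no count can be polynomial in $d$ and polylogarithmic in $m$ and $RV/(r\epsilon)$ (Theorem 3).

The new count improves on the general ones when $d^{9/4}\sqrt m\log(2m)$ is small compared with $n$. It gives no gain for a single stage. To my knowledge, no earlier deterministic bound in this oracle model is at once sublinear in $m$, polynomial in $d$ and logarithmic in $1/\epsilon$.

Several ingredients are borrowed. Inner and outer approximations for each block come from [6]. The ellipsoids are those of Lewis [10, 11], whose weights Lee and Sidford used in path following [12]. The potential follows the primal-dual approach of Tanabe and of Todd and Ye [13], with a logarithmic exponent as in Peng, Roos and Terlaky [14]. The main new step is Lemma 2. With one oracle call, it improves a stage whenever that stage lacks a positivity property that an exact barrier would provide.

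Section II fixes the setting, and Section III describes and analyzes the method. Section IV applies it to sequences of control problems. Section V proves the lower bound, and Section VI concludes.

## II. Preliminaries

### A. Problems with Stages

The problem considered is
$$\min_{Z\in\mathbb R^n}\ f_o(Z)=\sum_{i=1}^m f_i(E_iZ)\quad\text{s.t.}\quad Z\in P,\quad E_iZ\in K_i\ \ (1\le i\le m).\tag{1}$$
The polyhedron $P$ and the matrices $E_i$ are known. Each $E_i$ has between $1$ and $d$ rows, which are orthonormal after a change of coordinates within the stage. The closed convex sets $K_i$ and the finite convex functions $f_i$ are unknown.

**Definition 1 (Stage oracle).** At a point $x\notin K_i$, oracle $i$ returns $a\ne0$ with $a^T(x'-x)\ge0$ for all $x'\in K_i$. At a point $x\in K_i$, it returns $f_i(x)$ and a subgradient. In one *iteration*, a method chooses at most one point per stage and then receives all the answers.

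The points need not come from a common $Z$. In MPC, an iteration is thus one evaluation of the stage costs and constraints along a sequence of states and inputs that may violate the dynamics.

### B. Conic Problems

Section IV reduces (1) to the form
$$\min\ F(\beta)\quad\text{s.t.}\quad \beta=(\beta_1,\dots,\beta_m)\in C_1\times\dots\times C_m.\tag{2}$$
Here $F$ is a known closed proper convex function. Each $C_i$ is a closed convex cone in a space of dimension at most $D$. Given $u$, the oracle of $C_i$ either confirms $u\in C_i$ or returns a nonzero $a\in C_i^*$ with $a^Tu\le0$.

A bar marks dual objects. For $\beta_i\in C_i$ and $\bar\beta_i\in C_i^*$, define the gap $G=F(\beta)+F^*(\bar\beta)$. The Fenchel inequality gives
$$G\ge\sum_i\bar\beta_i^T\beta_i,\qquad F(\beta)\le F(\beta')+G\quad\text{for all }\beta'\in\textstyle\prod_iC_i.\tag{3}$$

### C. Lewis Ellipsoids

Let finitely many nonzero vectors $p_j$ span $\mathbb R^k$, where $k\le D$. By the existence and uniqueness of $\ell_1$ Lewis weights [10, 11], exactly one matrix $\Lambda\succ0$ satisfies
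$$\Lambda=\sum_j\frac{p_jp_j^T}{\tau_j},\qquad \tau_j=(p_j^T\Lambda^{-1}p_j)^{1/2}.\tag{4}$$
Call it the *Lewis matrix* of the family. Write $\Lambda=AA^T$ and $p_j=\tau_jAu_j$. Then
$$\|u_j\|=1,\qquad \sum_j\tau_ju_ju_j^T=I,\qquad \sum_j\tau_j=k,\qquad\tau_j\le1.\tag{5}$$
In particular, $\Lambda\succeq\sum_jp_jp_j^T$. Put $\beta=\sum_jp_j$ and $b=A^{-1}\beta$.

**Property 1 (Inner ellipsoid).** *One has $\|b\|\le\sqrt D$. If $a^Tp_j\ge0$ for all $j$, then $\|A^Ta\|\le a^T\beta$. Hence $\mathrm{Ell}(A,\beta)$ lies in the cone generated by the family.*

**Proof.** By Cauchy–Schwarz and (5), $\|b\|^2=\sum_j\tau_ju_j^Tb\le\sqrt k\|b\|$. For $z=A^Ta$, every $u_j^Tz$ is nonnegative. Thus $\|z\|^2=\sum_j\tau_j(u_j^Tz)^2\le\|z\|\,a^T\beta$. ∎

Two standard matrix inequalities will be needed. If $z_j>0$ and $T=\sum_j\tau_jz_ju_ju_j^T$, then
$$T^{-1}\preceq\sum_j\tau_jz_j^{-1}u_ju_j^T,\qquad (T-I)^2\preceq\sum_j\tau_j(z_j-1)^2u_ju_j^T.\tag{6}$$
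Both follow by taking a Schur complement in $\sum_j\tau_j(v_jv_j^T)\otimes(u_ju_j^T)\succeq0$, with $v_j=(z_j^{1/2},z_j^{-1/2})$ and $v_j=(1,z_j-1)$ respectively.

## III. The Stagewise Ellipsoid Method

### A. The Two Ellipsoids of a Stage

Fix one cone $C$. Its state consists of a spanning family $(p_j)$ in $C$ and a spanning family $(\bar p_j)$ in $C^*$. Their sums are $\beta$ and $\bar\beta$. Using a singular value decomposition, choose the factors $A,\bar A$ of their Lewis matrices so that $S=\bar A^TA$ is diagonal and positive. Define
$$\phi=\operatorname{tr}S^{-1},\qquad W=S^{-1}/\phi .$$
By Property 1,
$$\bar\beta^T\beta\ge\sum_j\|A^T\bar p_j\|=\sum_j\bar\tau_j\|S\bar u_j\|\ge\sigma_{\min}(S)\ge1/\phi.\tag{7}$$

The map $\mathcal M(X)=\sum_j\tau_j(u_j^TXu_j)u_ju_j^T$ preserves trace and positive semidefiniteness. Let
$$U=\sum_{l\ge0}2^{-l-1}\mathcal M^l(W),\qquad \omega_j=\tau_ju_j^TUu_j,\qquad g=\sum_j\omega_ju_j .$$
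The $\omega_j$ are nonnegative and sum to one, so $\|g\|\le1$. Moreover,
$$2U=W+\sum_j\omega_ju_ju_j^T.\tag{8}$$
The dual family, with the same $W$, defines $\bar g$ in the same way.

**Lemma 1 (Perturbation).** *Multiply each $p_j$ by $1+\delta_j$, where $|\delta_j|\le1/10$. Append the vector $tA\xi$, where $\|\xi\|=1$ and $0\le t\le1/10$; nothing is appended if $t=0$. Put*
$$\mathcal E=-\sum_j\omega_j\delta_j+3\sum_j\omega_j\delta_j^2-\frac t4\,\xi^TU\xi .$$
*Apply any change of this type to the dual family, with corresponding quantity $\bar{\mathcal E}$. Then the new value $\phi'$ satisfies $\log(\phi'/\phi)\le\mathcal E+\bar{\mathcal E}$.*

**Proof.** Primes denote new quantities. Let $Y=A^T\Lambda'^{-1}A$, and define $\bar Y$ likewise. The number $\phi'$ is the nuclear norm of
$$(A'^{-1}AS^{-1/2})(S^{-1/2}\bar A^T\bar A'^{-T}).$$
Bounding it by the product of the two Frobenius norms gives
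$$\phi'/\phi\le\big(\operatorname{tr}(WY)\operatorname{tr}(W\bar Y)\big)^{1/2}.$$
It therefore suffices to prove $\operatorname{tr}(WY)\le1+2\mathcal E$.

Set $z_j=(u_j^TYu_j)^{1/2}/(1+\delta_j)$ and $z_0=(\xi^TY\xi)^{1/2}$. Let $T$ be as in (6), with the sum taken over the old vectors. Equation (4) for the new family reads
$$Y^{-1}=\sum_j\tau_jz_j^{-1}u_ju_j^T+\frac t{z_0}\xi\xi^T\succeq T^{-1}+\frac t{z_0}\xi\xi^T .$$
In particular, $\|Y\|\le\|T\|\le\frac{10}9\|Y\|^{1/2}$. Hence $z_0\le10/9$ and $\|T\|\le100/81$. The Sherman–Morrison formula now gives
$$Y\preceq T-\frac{t\,T\xi\xi^TT}{z_0+t\,\xi^TT\xi}\preceq T-\frac t2\,T\xi\xi^TT .$$
Using $\|v+v'\|^2\ge\frac12\|v\|^2-\|v'\|^2$ and then (6),
$$\xi^TTUT\xi\ge\tfrac12\xi^TU\xi-\operatorname{tr}\big(U(T-I)^2\big)\ge\tfrac12\xi^TU\xi-\sum_j\omega_j(z_j-1)^2 .$$
Substitution into (8) yields
$$\operatorname{tr}(WY)\le\sum_j\omega_j\big[2z_j-(1+\delta_j)^2z_j^2+t(z_j-1)^2\big]-\frac t2\xi^TU\xi .$$
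The maximum of the bracket over $z_j$ is
$$1-2\delta_j-\delta_j^2+\frac{\delta_j^2(2+\delta_j)^2}{(1+\delta_j)^2-t}.$$
Since $4.41/0.71<7$, this is at most $1-2\delta_j+6\delta_j^2$. ∎

**Ellipsoid transformations.** The method uses three instances of Lemma 1. Each applies equally to the dual family.

*Shift by $\xi$, where $\|\xi\|\le1/10$.* Take $\delta_j=u_j^T\xi$ and $t=0$. By (5), $\beta$ becomes $\beta+A\xi$, and
$$\mathcal E\le-g^T\xi+3\|\xi\|^2.\tag{9}$$

*Insertion of $A\xi\in C$, where $\|\xi\|=1$.* Take $t=1/48$ and $\delta_j=-tu_j^T\xi$. The sum $\beta$ is unchanged. By (8), $\sum_j\omega_j\delta_j^2\le2t^2\xi^TU\xi$ and $U\succeq W/2$. Hence
$$\mathcal E\le-\frac{\varrho(\xi)}{48},\qquad \varrho(\xi)=\frac{\xi^TW\xi}{16}-g^T\xi.\tag{10}$$

*Rebalancing, when $g^Tb>2$.* Take $\delta_j=(u_j^Tb-1)/(24D)$ and $t=0$. Again $\beta$ is unchanged. Since $|\delta_j|\le1/(12\sqrt D)$,
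$$\mathcal E\le-\frac1{24D}+\frac1{48D}=-\frac1{48D}.\tag{11}$$
By (7) and (11), finitely many rebalancings lead to a *balanced* state, meaning that $g^Tb\le2$ and $\bar g^T\bar b\le2$.

The families need not grow. For fixed $\Lambda$, both $\beta$ and the right side of (4) are linear in nonnegative multipliers of the $p_j$. Carathéodory's theorem therefore reduces a family to at most $D(D+3)/2$ vectors without changing $\beta$ or $\Lambda$. This reduction is made at the start and after every insertion.

### B. The Ellipsoid Cut

Define
$$\chi=g^TW\bar g\in[-1,1],\qquad \gamma_0=2^{-11}D^{-9/4},\qquad \chi_0=4D^{1/3}\gamma_0^2,\qquad h^2=\frac{\gamma_0}{128D^3}.$$
A stage is queried only if $\chi\le\chi_0$. In that case, define $\gamma\in[\gamma_0,\frac12D^{-1/6}]$ by
$$4D^{1/3}\gamma^2=\max(\chi_0,-\chi).\tag{12}$$

Let $v$ be a unit eigenvector of $W$ for its largest eigenvalue $w\ge1/D$, oriented so that $g^Tv\le0$. Choose $e\in\{0,2hv\}$ so that
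$$\xi=W\bar g+\gamma^2b+e\tag{13}$$
satisfies $|v^T\xi|\ge h$. At least one of the two choices does.

The *cut* calls the oracle at $A\xi$. If this point is confirmed, its direction is inserted into the primal family. Otherwise, the direction of the returned vector is inserted into the dual family.

**Lemma 2 (Progress of one cut).** *If a balanced stage has $\chi\le\chi_0$, the cut keeps $\beta$ and $\bar\beta$ fixed and lowers $\log\phi$ by at least $\gamma/768$.*

**Proof.** By (10), it suffices to show that the inserted unit vector has $\varrho\ge\gamma/16$, or $\bar\varrho\ge\gamma/16$ on the dual side.

*The oracle returns a separating vector.* Scale it to be $\bar A\zeta$ with $\|\zeta\|=1$, and put $\mu=\zeta^TW\zeta$. Since $S$ is a positive multiple of $W^{-1}$, separation means $\zeta^TW^{-1}\xi\le0$. Property 1 gives
$$\zeta^TW^{-1}b\ge\|W^{-1}\zeta\|\ge1/\mu .$$
Also, $w(v^T\zeta)^2\le\mu$, so
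$$|\zeta^TW^{-1}e|\le2hD^{3/2}\sqrt\mu=\sqrt{\gamma_0\mu/32}\le\frac\mu{32}+\frac{\gamma_0}4 .$$
Combining these with (13),
$$\bar\varrho(\zeta)=\frac\mu{16}-\bar g^T\zeta\ge\frac\mu{32}+\frac{\gamma^2}\mu-\frac{\gamma_0}4\ge\frac\gamma{\sqrt8}-\frac\gamma4>\frac\gamma{16}.$$

*The oracle confirms the point.* Put $\ell=\|\xi\|$ and $\mu=\xi^TW\xi/\ell^2$. Because the stage is balanced,
$$\varrho(\xi/\ell)\ge\frac\mu{16}-\frac{\chi+2\gamma^2}\ell.\tag{14}$$
By Markov's inequality, the projection of $\xi$ onto the eigenspaces of $W$ with eigenvalue at most $2\mu$ has norm at least $\ell/\sqrt2$. On the other hand, $\xi=W(\bar g+e/w)+\gamma^2b$ and $\|\bar g+e/w\|\le2$. That projection thus has norm at most $4\mu+\gamma^2\sqrt D$. Therefore
$$\ell\le6\mu+2\gamma^2\sqrt D.\tag{15}$$

Suppose first that $\chi\le-\chi_0$. Then $\chi+2\gamma^2\le-2D^{1/3}\gamma^2$. If $\mu\ge\gamma$, (14) gives the claim. If $\mu<\gamma$, (15) gives $\ell\le7D^{1/3}\gamma$, and (14) gives $\varrho\ge2\gamma/7$.

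Suppose next that $|\chi|\le\chi_0$, so that $\gamma=\gamma_0$. Here $2\gamma_0^2\sqrt D\le h/2\le\ell/2$, and (15) gives $\ell\le12\mu$. Moreover, $\mu\ell^2\ge wh^2\ge\gamma_0/(128D^4)$. Consequently,
$$(\mu\ell)^3\ge\frac{(\mu\ell^2)^2}{12}\ge\frac{\gamma_0^2}{12\cdot2^{14}D^8}\ge\frac{192^3\gamma_0^2}{2^{44}D^8}=(48\chi_0)^3 .$$
As $\chi+2\gamma_0^2\le\frac32\chi_0$, (14) gives $\varrho\ge\mu/32$. Finally, $\mu^2\ge\mu\ell/12\ge4\chi_0\ge16\gamma_0^2$. Hence $\varrho\ge\gamma_0/8$. ∎

### C. Coordinating the Stages

Suppose that families are given for all $m$ cones and that $G$ is finite. Set
$$\lambda=1+\log m,\qquad \Phi=\Big(\sum_i\phi_i^\lambda\Big)^{1/\lambda},\qquad \pi_i=(\phi_i/\Phi)^\lambda,\qquad \Pi=5\log G+\log\Phi .$$
The $\pi_i$ sum to one. By (3) and (7), $G\Phi\ge1$. Thus
$$\Pi\ge4\log G.\tag{16}$$

For $z=(z_i)$ with $z_i=(\xi_i,\bar\xi_i)$, let $G(z)$ be the gap at the points $\beta_i+A_i\xi_i$ and $\bar\beta_i+\bar A_i\bar\xi_i$. Define
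$$\kappa_i=\pi_i+m^{-1/2},\qquad \|z\|_\kappa^2=\sum_i\kappa_i\|z_i\|^2,\qquad \psi(z)=\sum_i\pi_i(g_i^T\xi_i+\bar g_i^T\bar\xi_i),$$
$$J(z)=5\big(G(z)/G-1\big)-\psi(z)+\tfrac12\|z\|_\kappa^2.\tag{17}$$
The function $J$ is closed and strongly convex. It involves no oracle, and $J(0)=0$.

**Algorithm.** Let $\eta=\chi_0/50$ and $\Delta_0=\eta^2/\sqrt m$. Repeat the following until $G$ is below the required tolerance.

1. Balance every stage.
2. Find the minimizer $z$ of $J$, and put $\Delta=-J(z)$.
3. If $\Delta\ge\Delta_0$, take a *model step*: shift the families of stage $i$ by $t\xi_i$ and $t\bar\xi_i$, where $t=\Delta_0/(14\lambda\Delta)$.
4. Otherwise, take an *oracle iteration*: cut simultaneously every stage with $\chi_i\le\chi_0$.

Step 1 does not increase $\Pi$.

**Lemma 3 (Reduction of the potential).** *A model step lowers $\Pi$ by at least $\eta^2/(14\lambda\sqrt m)$. An oracle iteration lowers it by at least $\gamma_0/(2400\lambda\sqrt m)$.*

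**Proof.** Strong convexity gives $\|z\|_\kappa^2\le2\Delta$.

*Model step.* Since $\|z_i\|^2\le2\Delta\sqrt m$, one has $t\|z_i\|\le\sqrt2\eta/(14\lambda)\le1/(10\lambda)$. By (9), $\log\phi_i$ increases by at most
$$s_i=-t(g_i^T\xi_i+\bar g_i^T\bar\xi_i)+3t^2\|z_i\|^2,\qquad |s_i|\le2t\|z_i\|\le1/\lambda .$$
Since $e^s\le1+s+s^2$ for $|s|\le1$, the increase of $\log\Phi$ is at most
$$\sum_i\pi_i(s_i+\lambda s_i^2)\le-t\psi(z)+7\lambda t^2\|z\|_\kappa^2\le-t\psi(z)+\tfrac t2\|z\|_\kappa^2 .$$
By convexity of the gap, $5\log G$ increases by at most $5t(G(z)/G-1)$. The total change is at most $tJ(z)=-\Delta_0/(14\lambda)$.

*Oracle iteration.* Now $\Delta<\Delta_0$. Put $r_i=\kappa_i\|z_i\|$. Note that $\|\pi\|\ge m^{-1/2}$, $\sum_i\kappa_i\le2\sqrt m$ and $\max_i\kappa_i\le2\|\pi\|$. Therefore
$$\sum_ir_i\le2\eta,\qquad \sum_ir_i^2\le4\eta^2\|\pi\|^2.\tag{18}$$

Let $\beta',\bar\beta'$ be the points defining $G(z)$. Optimality of $z$ says that $y\in\partial F(\beta')$ and $x\in\partial F^*(\bar\beta')$, where
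$$y_i=\tfrac G5A_i^{-T}(\pi_ig_i-\kappa_i\xi_i),\qquad x_i=\tfrac G5\bar A_i^{-T}(\pi_i\bar g_i-\kappa_i\bar\xi_i).$$
The Fenchel inequality and its equality case give
$$x^Ty\le F(x)+F^*(y)=y^T\beta'+x^T\bar\beta'-G(z).$$
Multiply by $5/G$ and expand. Using balance, Property 1, (17) and (18),
$$\frac5G\,x^Ty\le4+\sqrt{2D}\sum_ir_i+\psi(z)-\|z\|_\kappa^2-\frac{5G(z)}G\le-1+2\sqrt{2D}\,\eta+\Delta\le0 .$$
Since $A_i^{-1}\bar A_i^{-T}=\phi_iW_i$, this means
$$\sum_i\phi_i(\pi_ig_i-\kappa_i\xi_i)^TW_i(\pi_i\bar g_i-\kappa_i\bar\xi_i)\le0 .$$
The norms of $g_i,\bar g_i,W_i$ are at most one, and $\phi_i\le\Phi$. So (18) gives
$$\sum_i\phi_i\pi_i^2\chi_i\le\Phi\sum_i(2\pi_ir_i+r_i^2)\le5\eta\,\Phi\|\pi\|^2 .$$
On the other hand, Jensen's inequality and $m^{1/\lambda}\le e$ give
$$\sum_i\phi_i\pi_i^2=\Phi\sum_i\pi_i^{2+1/\lambda}\ge\Phi\|\pi\|^{2+2/\lambda}\ge\Phi\|\pi\|^2/e .$$
Together, these imply
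$$\sum_i\phi_i\pi_i^2(\chi_0-\chi_i)\ge\chi_0\Phi\|\pi\|^2/4 .$$

Set $\gamma_i=0$ for stages that are not queried. By (12), $\chi_0-\chi_i\le8D^{1/3}\gamma_i^2$ for every $i$. Hence
$$\sum_i\pi_i\gamma_i\ge\Big(\sum_i\pi_i^2\gamma_i^2\Big)^{1/2}\ge\frac{\gamma_0}{\sqrt{8m}}.$$
The cuts leave $G$ unchanged. By Lemma 2, they multiply $\Phi^\lambda$ by at most
$$\sum_i\pi_ie^{-\lambda\gamma_i/768}\le1-\frac1{800}\sum_i\pi_i\gamma_i .$$
Taking logarithms and dividing by $\lambda$ completes the proof. ∎

**Termination.** Let $\Pi_0$ be the initial potential. Suppose that the tolerance $\epsilon_1$ is below the initial gap, and put $L_1=\Pi_0+4\log(1/\epsilon_1)$. By (16) and Lemma 3, the method reaches $G\le\epsilon_1$ within
$$1+O(D^{9/4}\lambda\sqrt m\,L_1)\ \text{oracle iterations},\qquad 1+O(D^{25/3}\lambda\sqrt m\,L_1)\ \text{model steps}.\tag{19}$$

## IV. Sequential Optimization Problems

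### A. Initialization

No feasible point is assumed to be known. Each stage first collects points of its own set.

**Lemma 4 (Initial family).** *Let $2\le k<D$. Let $Q\subset B_4(0)\subset\mathbb R^k$ be a closed convex set containing a ball of known radius $\rho\le1$, and put $\nu=\rho/(400D)$. With $O(D^2\log(D/\rho))$ separation calls, one finds $s=O(D\log(D/\rho))$ points $q_j\in Q$ such that*
$$\sum_j(1,q_j)(1,q_j)^T\succeq\nu^2I .$$

**Proof.** Maintain an ellipsoid $\mathrm{Ell}(A,c)\supset Q$, initially $B_4(0)$, and the matrix $\Sigma=\nu^2I+\sum_j(1,q_j)(1,q_j)^T$. While $\Sigma$ has a unit eigenvector $(v_0,v)$ with eigenvalue below $2\nu^2$, query $q=c\pm\frac\rho{2k}v$. Choose the sign so that
$$|v_0+v^Tq|=|v_0+v^Tc|+\frac\rho{2k}\|v\|^2 .$$

If $q\in Q$, record it. In this case $\|c\|\le5$. Treating $\|v\|\le1/10$ and $\|v\|>1/10$ separately gives $|v_0+v^Tq|\ge2\nu$. Thus $\det\Sigma$ at least triples. After $s$ such answers, $3^s\le(1+17s/\nu^2)^D$, which gives the bound on $s$.

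Otherwise the oracle returns a vector $a$. The ellipsoid contains a ball of radius $\rho$, so $\|A^Ta\|\ge\rho\|a\|$. Hence $a^T(q'-c)\ge-\|A^Ta\|/(2k)$ for all $q'\in Q$. The standard update for a shallow cut of this depth [15] gives an ellipsoid containing $Q$, with volume ratio
$$\Big(1+\frac3{4(k^2-1)}\Big)^{(k-1)/2}\Big(1-\frac1{2(k+1)}\Big)\le e^{-1/(8(k+1))}.$$
There are therefore at most $8k(k+1)\log(4/\rho)$ such answers. ∎

### B. The Iteration Bound

**Geometric characteristics.** Assume that positive numbers $r,R,V$ are known such that, for some unknown point $Z_c$,
$$B_r(Z_c)\subset X_f\subset B_R(0),\qquad |f_i(E_iZ)|\le V\quad\text{for all }i\text{ and all }Z\in X_f.\tag{20}$$
The radii are those of [1], with the outer ball translated to the origin. In [1], $V$ bounds the range of $f_o$, whereas here it bounds each stage cost. For nonnegative stage costs, any upper bound for $f_o$ on $X_f$ will do.

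**Theorem 1.** *Suppose that problem (1) satisfies (20). Let $0<\epsilon\le V$ and $L=\log(2mdRV/(r\epsilon))$. In exact arithmetic, a deterministic method returns $\hat Z\in X_f$ with $f_o(\hat Z)\le\min_{X_f}f_o+\epsilon$ after*
$$N=O\big(d^{9/4}\sqrt m\,\log(2m)\,L\big)$$
*iterations in the sense of Definition 1. It solves $O(d^{25/3}\sqrt m\log(2m)L)$ problems (17), which need no oracle. The implied constants are absolute.*

**Proof.** *Stage cones.* Put $D=d+2$, $\rho=r/R$ and $\epsilon'=\epsilon/V$. Define
$$Q_i=\{(x,t):\ Rx\in K_i,\ \|x\|\le1,\ f_i(Rx)\le Vt,\ |t|\le3\}\subset B_4(0).$$
By (20), $Q_i$ contains the ball of radius $\rho$ around $q_i^c=(E_iZ_c/R,2)$. One stage call decides whether a point lies in $Q_i$, and separates it if not.

Let $C_i$ be the cone generated by $\{1\}\times Q_i$. Its oracle at $(u_0,u')$ returns $(1,0)$ if $u_0\le0$. Otherwise it queries $u'/u_0$, and converts a separating vector $a$ into $(-a^Tu'/u_0,\ a)$.

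Define
$$\hat P=\{(E_iZ/R,t_i)_i:Z\in P,\ t\in\mathbb R^m\},\qquad Q=\prod_iQ_i,\qquad c(q)=\sum_it_i .$$
The minimum of $c$ on $\hat P\cap Q$ is $c^*=\min_{X_f}f_o/V$. Let $q^*$ attain it. Every $q\in\hat P\cap Q$ comes from some $Z\in X_f$ with $f_o(Z)\le Vc(q)$. Note that $|c|\le3m$ on $Q$.

*Starting families.* Apply Lemma 4 to all stages in parallel. In stage $i$, take the primal family $(1,q_j)/s$, and write its sum as $(1,q_i^0)$. Let $\hat q\in\hat P$ correspond to $t=0$ and to the point of least norm in $P$. Then $o=q^0-\hat q$ satisfies $\|o_i\|\le5$. Set
$$\theta=\frac{\epsilon'}{12m},\qquad \delta=\frac{\theta\rho}5,\qquad M=\frac{7m}\delta .$$

Add one more cone $\mathbb R_+$, with variable $\sigma$. Define $F=c(q)+M\sigma$ when $\beta_i=(1,q_i)$ for all $i\le m$ and $q\in\hat P+(\sigma-\delta)o$. Elsewhere put $F=+\infty$. The extra cone starts with the one-element families $1+\delta$ and $M$. Thus $F$ is finite at the starting point.

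The dual family of stage $i$ consists of the vectors $(4,\pm e_l)$ for all coordinate vectors $e_l$, together with a second copy of $(4,e_t)$. Here $e_t$ is the coordinate vector of $t$. These vectors lie in $C_i^*$.

On the domain of $F$, the linear terms of $\bar\beta^T\beta-F(\beta)$ cancel. Hence $F^*(\bar\beta)\le8mD$, and the initial gap is at most $3m+2M+8mD$. Moreover, $\Lambda_i\succeq(\nu/s)^2I$ and $\bar\Lambda_i\succeq I$, so $\phi_i\le Ds/\nu$. The extra cone has $\phi\le1$. It follows that $\Pi_0\le O(L)$.

Run Section III on these $m+1$ cones, with $\epsilon_1=\epsilon'/4$. Equation (19) and Lemma 4 give the stated counts.

*Output.* The point $(1-\theta)q^*+\theta q^c-\delta o$ lies in $Q$, because $\delta\|o_i\|\le\theta\rho$. It is admissible with $\sigma=0$, and its cost is at most $c^*+6m\theta$. By (3), the final pair $(q,\sigma)$ therefore satisfies
$$c(q)+M\sigma\le c^*+3\epsilon'/4 .$$
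Thus $M\sigma\le7m$, and $\alpha=\delta-\sigma$ lies in $[0,\delta]$. Put
$$\tilde q=\frac{q+\alpha q^0}{1+\alpha}=\frac{(q+\alpha o)+\alpha\hat q}{1+\alpha}.$$
The first expression shows that $\tilde q\in Q$, and the second that $\tilde q\in\hat P$. Finally, $c(\tilde q)\le c(q)+6m\delta\le c^*+\epsilon'$. Return a point $\hat Z\in P$ corresponding to $\tilde q$. ∎

### C. Receding Horizon Control

Consider a plant $x_{k+1}=\mathsf Ax_k+\mathsf Bu_k$ with measured initial state $x_1=\hat x_o$. The objective is a sum of $H$ convex stage costs $\ell_k(x_k,u_k)$. Each stage may have a convex constraint set, and further known linear inequalities may couple the stages.

Eliminate the equalities as in [1, Section IV]. The variables of stage $k$ then equal a known offset plus $T_kE_kZ$. Here $T_k$ is injective, and $E_k$ has at most $d=\dim x+\dim u$ orthonormal rows. Stages that do not depend on $Z$ can be dropped. The resulting problem has the form (1) with $m\le H$.

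**Theorem 2 (MPC convergence).** *Suppose that (20) holds with the same $r,R,V$ for every $\|\hat x_o\|\le r_o$, and let $0<\epsilon\le V$. For each such initial state, the method returns a feasible $\epsilon$-optimal trajectory, in exact arithmetic, within*
$$N=O\Big(d^{9/4}\sqrt H\,\log(2H)\,\log\frac{2HdRV}{r\epsilon}\Big)$$
*iterations, each calling every stage oracle at most once.*

**Proof.** Apply Theorem 1 to each initial state. Its bound depends only on $m,d,r,R,V,\epsilon$. ∎

For linear constraints, the radii that [1] computes from the polyhedra $P_{\min}$ and $P_{\max}$ can be used unchanged.

*Work between oracle calls.* Suppose that every inequality belongs to a stage, so that $P=\mathbb R^n$. Then $F$ is affine on an affine space, and (17) reduces to two weighted least-squares problems over trajectories. Each is a linear-quadratic control problem with one additional scalar variable. A Riccati recursion [16] solves it in $O(Hd^3)$ operations. Apart from scalar sums, the rest of the main loop acts on single stages, with data whose size depends only on $d$.

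## V. A Limit on the Number of Iterations

Theorem 1 allows any known polyhedron $P$. At this level of generality, a power of $m$ cannot be avoided. The proof uses graphs of polynomials as a design [17], and reveals information one level at a time as in [18].

**Theorem 3.** *For arbitrarily large $m$, there is a family of problems (1) satisfying (20), with a common polytope $P$, zero costs, $d=O(\log m)$ and $R/r=m^{O(1)}$, that has the following property. Any possibly randomized method that finds a feasible point of each problem with probability at least $1/2$ needs $\Omega(m^{1/3}/\log m)$ iterations.*

**Proof.** *Construction.* Let $q=2^j$ be large, and put $k=q/2^{11}$. There are $k$ layers. Each has one stage for every point of $\mathbb F_q^2$, so $m=kq^2$. The stages use disjoint coordinates of $Z$.

A *pattern* is the graph of a polynomial of degree at most four over $\mathbb F_q$. There are $q^5$ patterns, which we index by strings of $5j$ bits. Each has $q$ points, and two distinct patterns share at most four. Assign unit vectors $v_e$ to the patterns, with pairwise inner products at most $1/2$. Normalized random sign vectors achieve this in dimension $d-1=O(\log q)$.

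For $\omega\in\{0,1\}^k$, let $e_l(\omega)$ be the pattern indexed by the $5j$ bits ending at position $l$, padded with zeros. In layer $l$, the vector $Z^\omega$ equals $(1,v_{e_l(\omega)})$ at the stages of $e_l(\omega)$ and vanishes elsewhere. Let $P$ be the convex hull of the $Z^\omega$ plus a cube of half-side $1/(2qd)$.

Put $K^0=\{(t,x):\|x\|\le0.9t+1/q\}$. Given a hidden string $\omega^*$, the stages of $e_l(\omega^*)$ in layer $l$ have the set $K^0+\mathbb R_+(1,v_{e_l(\omega^*)})$. All other stages have the set $K^0$. The cube around $Z^{\omega^*}$ is feasible, so (20) holds with $r=1/(2qd)$ and $R=3\sqrt m$.

*A feasible point reveals the last pattern.* Write a feasible point as a mixture of the $Z^\omega$ plus a point of the cube. Fix a layer $l$. Let $e'$ be the pattern obtained there by flipping bit $l$ of $\omega^*$, and let $p$ be its weight in the mixture.

At least $q-4$ stages of $e'$ have the set $K^0$. At each of them, the mixture satisfies $v_{e'}^Tx-0.9t\le2/q$. Every other pattern meets at most four of these stages. Summing over them gives
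$$0.1\,p\,(q-4)-7.6\le2,\qquad\text{so}\qquad p\le200/q .$$
Each $\omega\ne\omega^*$ uses such a pattern $e'$ at the first position where the strings differ. Thus $\omega^*$ has weight at least $1-200k/q>0.9$.

In the last layer, the sum of the $t$-coordinates over $e_k(\omega^*)$ is therefore at least $0.9q-1$. Over any other pattern it is at most $0.1q+5$. So the feasible point determines $e_k(\omega^*)$.

*Information arrives slowly.* The *default answer* at $(t,x)$ confirms membership if $(t,x)\in K^0$. Otherwise it returns $(0.9,-\hat x)$, where $\hat x=x/\|x\|$, or $\hat x=0$ if $x=0$. In layer $l$, this answer is valid unless $\hat x^Tv_{e_l(\omega^*)}>0.9$. At most one pattern satisfies that inequality, since $\|v_e+v_{e'}\|\le\sqrt3<1.8$. Let the oracle give the default answer whenever it is valid, and otherwise a valid answer determined by the query and the stage set.

Draw $\omega^*$ uniformly and fix the method's random choices. Simulate $T\le k/(5j)-1$ iterations. In iteration $s$, give the true answers in layers up to $5js$ and default answers beyond them.

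The queries of iteration $s$ then depend only on the first $5j(s-1)$ bits. Each pattern beyond layer $5js$ is uniform and independent of those bits. Hence the simulation differs from the real run with probability at most $Tm/q^5$. Its output is independent of $e_k(\omega^*)$, so it is feasible with probability at most $q^{-5}$. The real success probability is thus at most $(Tm+1)/q^5<1/2$. Since $k/j=\Theta(m^{1/3}/\log m)$, the theorem follows. ∎

## VI. Conclusion

When each stage has its own oracle and (20) holds, the iteration count for MPC with a fixed plant can be reduced to $\sqrt H$ times logarithms. The corresponding orders are $H^2$ in [1] and $H$ for optimal general cutting-plane methods. The method is deterministic, needs neither a barrier nor a feasible starting point, and returns an exactly feasible trajectory.

The gain is asymptotic. The constants proved here are far too large to improve the count for the six-step helicopter example of [1]. Lewis matrices and the problems (17) are assumed to be solved exactly, and no floating-point analysis is given. For general coupling, the best exponent of $m$ remains undetermined between $1/3$ and $1/2$. Theorem 3 does not address stages coupled only through the dynamics.

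## References

[1] R. Cohen, E. Feron and P.-L. Garoche, "Verification and Validation of Convex Optimization Algorithms for Model Predictive Control," arXiv:2005.12588, 2020.

[2] P. M. Vaidya, "A New Algorithm for Minimizing Convex Functions over Convex Sets," *Mathematical Programming* 73, 1996.

[3] H. Jiang, Y. T. Lee, Z. Song and S. C.-w. Wong, "An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and its Applications," *STOC*, 2020.

[4] M. Obozov and A. Gasnikov, "Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration," arXiv:2612.37288, 2026.

[5] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," *NeurIPS*, 2022.

[7] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

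[8] Y. T. Lee, Z. Song and Q. Zhang, "Solving Empirical Risk Minimization in the Current Matrix Multiplication Time," *COLT*, 2019.

[9] L. Wu and R. D. Braatz, "A Direct Optimization Algorithm for Input-Constrained MPC," arXiv:2306.15079, 2023.

[10] D. R. Lewis, "Finite Dimensional Subspaces of $L_p$," *Studia Mathematica* 63, 1978.

[11] M. B. Cohen and R. Peng, "$\ell_p$ Row Sampling by Lewis Weights," *STOC*, 2015.

[12] Y. T. Lee and A. Sidford, "Solving Linear Programs with $\sqrt{\mathrm{rank}}$ Linear System Solves," arXiv:1910.08033, 2019.

[13] M. J. Todd and Y. Ye, "A Centered Projective Algorithm for Linear Programming," *Mathematics of Operations Research* 15, 1990.

[14] J. Peng, C. Roos and T. Terlaky, "Self-Regular Functions and New Search Directions for Linear and Semidefinite Optimization," *Mathematical Programming* 93, 2002.

[15] R. G. Bland, D. Goldfarb and M. J. Todd, "The Ellipsoid Method: A Survey," *Operations Research* 29, 1981.

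[16] C. V. Rao, S. J. Wright and J. B. Rawlings, "Application of Interior-Point Methods to Model Predictive Control," *Journal of Optimization Theory and Applications* 99, 1998.

[17] N. Nisan and A. Wigderson, "Hardness vs. Randomness," *Journal of Computer and System Sciences* 49, 1994.

[18] A. Nemirovski, "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity* 10, 1994.
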